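# Choosing Variables to Clamp: A Quadratic Lower Bound in the Value-Oracle Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Clamping never loosens the L-FIELD and Perturb-and-MAP upper bounds on the partition function of a log-supermodular model, but the benefit depends on which variables are clamped. We study how well they can be chosen when the energy is accessed through value queries. For $Ct\le k\le n^{1/100}$, with $C$ an absolute constant, we construct high-order models on $n$ variables in which $k$ clamps make L-FIELD exact up to a factor $1+1/n$. With high probability, any algorithm making $n^t$ queries needs clamping depth $\Omega(k^2/t)$ and $(k/t)^{\Omega(k)}$ subproblems to obtain even half of this improvement in the logarithm of the bound. The same lower bounds on depth and subproblems hold for Perturb-and-MAP. For L-FIELD they are tight in the polynomial-query regime. A rule that scores pairs of variables obtains a $1-1/e$ fraction of the best depth-$k$ improvement, less an additive $O(k\log 2k)$, with depth $O(k^2)$ and $(2k)^{O(k)}$ subproblems.

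## 1 Introduction

We study distributions $P(A)=e^{-F(A)}/\mathcal Z(F)$ over the subsets of $V=\{1,\dots,n\}$, where the energy $F\colon 2^V\to\mathbb R$ is submodular. Two optimization-based methods give upper bounds on the partition function $\mathcal Z(F)$ of such *log-supermodular* models: L-FIELD [1, 2] and Perturb-and-MAP [3, 4]. Both can be run using only *value queries*, that is, evaluations of $F$, which makes them applicable to factors of any order.

Either bound $\widehat{\mathcal Z}$ can be combined with clamping. A *clamping tree* $T$ is a decision tree on the variables. Each leaf includes a set $X$ and excludes a set $Y$, and so defines a model on $[X,Y]=\{A: X\subseteq A\subseteq V\setminus Y\}$. Let $\widehat{\mathcal Z}(T)$ be the sum of the bounds of these models, let $|T|$ be the number of leaves, and define

$$\operatorname{gain}(T)=\log\widehat{\mathcal Z}(F)-\log\widehat{\mathcal Z}(T).$$

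We identify a set $S$ of variables with the tree that enumerates its $2^{|S|}$ assignments.

Zhao, Djolonga, Tschiatschek and Krause [5] proved that the gain is non-negative for both methods. Their work followed similar results for the Bethe, mean-field and tree-reweighted approximations [6, 7], and Balog et al. [8] extended it to other perturbations. The selection rules proposed in [5, 6, 7] are heuristics, evaluated by experiment. The analogous question in integer programming has received more attention. There are analyses of strong branching [9, 10], and conditional hardness results for finding small branch-and-bound trees [11]. These concern linear relaxations. For the two methods considered here, we know of no earlier bound, in either direction, on how closely efficient selection can approach the best choice.

In this paper we show that efficient selection has a quadratic price. To recover half the gain of the best $k$ clamps, where $k\le n^{1/100}$, an algorithm with polynomially many queries may need depth $\Omega(k^2)$. The result is unconditional and covers adaptive, randomized and computationally unbounded algorithms. For L-FIELD we give a matching rule, up to an additive loss in the gain. For Perturb-and-MAP we give a similar rule that competes with fixed sets of variables and is deeper by a factor $O(\log k)$.

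The lower bounds use high-order factors, and they concern clamping only. They do not apply to other estimators, such as the recent $\exp(\widetilde O(n^{1/3}))$-time approximation scheme of Liu and Yin [12].

## 2 Clamping with L-FIELD

When $F(\emptyset)=0$, the L-FIELD upper bound is

$$\log\widehat{\mathcal Z}_U(F)=\min_{\mathbf s\in B(F)}\sum_{i}\log(1+e^{-s_i}),$$

where $B(F)=\{\mathbf s: s(V)=F(V),\ s(A)\le F(A)\text{ for all }A\}$. In general one applies this to $F-F(\emptyset)$ and subtracts $F(\emptyset)$. The bound can be computed with polynomially many queries [1, 2].

Given integers $k>t\ge1$, we measure a tree $T$ of depth $K$ by

$$\alpha(T)=\min\left\{\frac{tK}{k^2},\ \frac{\log|T|}{k\log(k/t)}\right\}.$$

**Theorem 2.1.** *There is an absolute constant $C$ with the following property. Let $t\ge1$ be an integer, and let $k\ge Ct$ and $n\ge k^{100}$ be even. There is a distribution over pairs $(F,S)$, with $F$ submodular on $n$ variables and $|S|=k$, such that:*

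*(a) Every pair satisfies $\widehat{\mathcal Z}_U(S)\le(1+1/n)\,\mathcal Z(F)$ and $\operatorname{gain}_U(S)\ge n/(Ck^4)$.*

*(b) For every randomized algorithm that makes at most $n^t$ queries to $F$ and outputs a tree $T$, with probability at least $1-2n^{-1/4}$,*

$$\operatorname{gain}_U(T)\le C\,\alpha(T)\operatorname{gain}_U(S).$$

Thus half the gain requires depth $k^2/(2Ct)$ and $(k/t)^{k/(2C)}$ leaves. The depth bound also applies to rules that spend up to $n^{t-1}$ queries *at every node*, provided the choice at a node depends only on queries made there and at its ancestors. All proofs are in the appendix.

The construction rests on the function

$$H(a,b)=(a-\tau)(b-\tau)-(\tau-a)_+(\tau-b)_+,\qquad \tau=4t. \tag{1}$$

Here $a$ counts the included variables in one half of $S$, and $b$ counts the excluded variables in the other half. The resulting set function is submodular. It vanishes when $a,b\le\tau$, but grows like the cut function of a biclique when both counts are large. We fade it out on large sets, so that detecting it requires guessing more than $\tau$ hidden variables within a small set. Clamping $S$ then earns order $k^2$ units of gain, while each uninformed clamp earns $O(t)$.

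Hiding a random set from an oracle is a standard method [13, 14]. Restoring submodularity after interpolation by adding a strictly submodular term is an idea used by Vondrák [15].

**Variable order selection.** At a node of the tree, let $d(X,Y)$ be the decrease in $\log\widehat{\mathcal Z}_U$ when we also include $X$ and exclude $Y$. For free variables $i,j$, possibly equal, define

$$\operatorname{score}(i,j)=\min\{k\,d(\emptyset,i),\ k\,d(j,\emptyset),\ k^2d(i,j)\},\qquad d(i,i):=\infty. \tag{2}$$

The rule `BranchPair` recursively clamps a pair of maximum score (Algorithm 1). The rule `Lookahead` recursively clamps a set $B$ of at most $2t$ free variables that maximizes $\min_{X\subseteq B}d(X,B\setminus X)$.

**Theorem 2.2.** *Let $F$ be submodular and let $k,r\ge1$ be integers.*

*(a) `BranchPair` uses $\operatorname{poly}(n)$ queries per node and returns a tree $T$ of depth at most $4rk^2$ with $|T|\le(6k)^{2rk+1}$. For every tree $T^*$ of depth at most $k$,*

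$$\operatorname{gain}_U(T)\ge(1-e^{-r})\operatorname{gain}_U(T^*)-\log|T|.$$

*(b) Let $1\le t\le k$ and let $K$ be a multiple of $2t$. In $K/(2t)$ rounds, `Lookahead` uses $n^{O(t)}$ queries per node and returns a tree $T$ of depth at most $K$. For every set $S$ of at most $k$ variables,*

$$\operatorname{gain}_U(T)\ge\big(1-e^{-tK/(32k^2)}\big)\operatorname{gain}_U(S)-K.$$

Up to the additive terms, part (a) matches both the depth and the leaf bound of Theorem 2.1 for constant $t$. Part (b) matches the trade-off between depth and queries per node.

Now call the number of queries plus the number of leaves the *work* of an algorithm. It can be superpolynomial even when a nearly exact tree of polynomial size exists.

**Corollary 2.3.** *Let $n$ be even and $k=2\lceil\log n\rceil$. Consider the submodular energies whose best depth-$k$ L-FIELD gain is at least $\log^2n$. The worst-case work needed to obtain half of that gain, with probability at least $1/2$, is $n^{\Theta(\log\log n)}$.*

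## 3 Clamping with Perturb-and-MAP

Here the bound is $\log\widehat{\mathcal Z}_P(F)=\mathbb E\max_A\{z(A)-F(A)\}$, where the $z_i$ are independent standard logistic variables. The same hidden potential gives a lower bound.

**Theorem 3.1.** *Under the assumptions of Theorem 2.1, there is a distribution over pairs $(F,S)$ with $F$ submodular, $|S|=k$ and $\operatorname{gain}_P(S)\ge\sqrt n/(Ck^8)$, such that the following holds. For every randomized algorithm making at most $n^t$ queries, with probability at least $1-2n^{-1/4}$ its output $T$ satisfies*

$$\alpha(T)>1\qquad\text{or}\qquad\operatorname{gain}_P(T)\le C\,\alpha(T)\operatorname{gain}_P(S).$$

A MAP call can be simulated by polynomially many value queries. The theorem therefore covers algorithms that make polynomially many MAP calls. For constant $t$, its depth bound is tight up to a logarithm and an additive loss in the gain.

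**Theorem 3.2.** *Let $F$ be submodular and let $1\le k,r\le n$ be integers. A randomized rule with $\operatorname{poly}(n)$ queries per node returns a tree $T$ of depth at most $K=3rk^2\lceil\log_2(k+1)\rceil$. With probability at least $2/3$, for every set $S$ of at most $k$ variables,*

$$\operatorname{gain}_P(T)\ge(1-e^{-r})\operatorname{gain}_P(S)-K-1.$$

## 4 Examples

Two attractive pairwise models show that simpler L-FIELD rules have no guarantee like Theorem 2.2. We compute their bounds from Lemma 6.1, which says that $\log\widehat{\mathcal Z}_U=\mathbb E\max_A\{\zeta|A|-F(A)\}$ for a single logistic variable $\zeta$.

Bounds multiply over disconnected components. A star with $m$ leaves and unit cut weights has $\widehat{\mathcal Z}_U=2^{m+1}$ and $\mathcal Z=2(1+e^{-1})^m$. Clamping its centre is exact and gains $\kappa m$, where $\kappa=\log\frac{2}{1+e^{-1}}>0.37$.

– *Largest range.* The rules `MaxRange` and `BranchMaxRange` of [5] prefer variables with large $F(\{i\})-F(\emptyset)-F(V)+F(V\setminus\{i\})$. Take a star with $m$ leaves, and $m$ separate pairs with energy $2m|x-x'|+2(x+x')\log n$. The centre has range $2m$ and the paired variables have range $4m$, so the first $m$ clamps go to the pairs. Together the pairs have partition function at least $1$ and bound at most $(1+n^{-2})^{2m}$. These $m=(n-1)/3$ clamps thus gain at most $1/n$, whereas one clamp could gain $\kappa m$.

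– *Best single clamp.* Consider greedily clamping the variable of largest gain, a benchmark used in [7]. For $m\ge4$ choose $\theta$ with $\Pr(\zeta>\theta)=m^{-1/2}$, and take the energy

$$\sqrt m\,x(1-y)+\sum_{i=1}^m u_i(\theta+1-x)+\sum_{i=1}^m(1-v_i)(\theta+y).$$

Write $g(c)=m\log(1+e^{-\theta-c})$. The log-bound is $2g(0)+2\log2$, attained by $x=y=\mathbf 1[\zeta>0]$. Since $g(0)-g(1)\ge\sqrt m/3$, clamping both $x$ and $y$ gains at least $\sqrt m/3$.

In the branch $x=1$, choosing $y=\mathbf 1[\zeta\ge-\theta]$ gives at least $2g(0)-1$. The branch $y=0$ is symmetric, and the branches $u_i=0$ and $v_i=1$ lose at most $\log 2$. So every single clamp gains at most $1+2\log2<7\kappa$. Now add $m$ stars with seven leaves each. The greedy rule spends its first $m$ clamps on them, gaining $7\kappa$ each time. It needs $\Omega(\sqrt n)$ clamps to obtain half the gain of two.

## 5 Conclusion

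With polynomially many value queries per node, competing with the best $k$ clamps for L-FIELD takes depth of order $k^2$, in the range of Theorem 2.1 and up to the additive loss in Theorem 2.2. We leave open the logarithmic gap for Perturb-and-MAP, the removal of the additive losses, and the complexity of selection in explicitly given pairwise models.

## 6 Appendix

**Algorithm 1: Branch-Pair**

**Input:** a node and a budget $b$, initially the root and $b=2rk^2$.

1. If $b\le0$ or no variable is free, make the node a leaf and return.
2. Choose free variables $i,j$ maximizing (2), and clamp $\{i,j\}$.
3. If $i\ne j$, recurse on the branch $(x_i,x_j)=(1,0)$ with budget $b-1$.
4. Recurse on every other branch with budget $b-k$.

### 6.1 Both Bounds as Expected Maxima

Let $\Phi(X,Y)$ be the logarithm of the bound for the model on $[X,Y]$. For L-FIELD, the next lemma is a form of the known equivalence between separable minimization over $B(F)$ and parametric submodular minimization [2, 17].

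**Lemma 6.1.** *For both methods,*

$$\Phi(X,Y)=\mathbb E\max_{A\in[X,Y]}\{z(A)-F(A)\}.$$

*For Perturb-and-MAP the $z_i$ are independent logistic variables. For L-FIELD they all equal one logistic variable $\zeta$.*

*Proof.* Since $\mathbb Ez(X)=0$, it suffices to treat L-FIELD with $X=Y=\emptyset$ and $F(\emptyset)=0$. Every $\mathbf s\in B(F)$ satisfies

$$\max_A\{\zeta|A|-F(A)\}\le\sum_i(\zeta-s_i)_+.$$

By Fujishige's theorem [16, 17], the minimum-norm point $\mathbf s^*$ of $B(F)$ has $s^*(A)=F(A)$ for every level set $A=\{i:s_i^*\le\zeta\}$. So $\mathbf s^*$ gives equality for all $\zeta$. Take expectations and use $\mathbb E(\zeta-s)_+=\log(1+e^{-s})$. □

In particular, $\Phi$ does not increase when the subcube shrinks or the energy increases. It is exact for modular energies.

### 6.2 The Hidden Potential

In §6.2 and §6.3 we use the assumptions of Theorem 2.1 with $C$ sufficiently large. Put $\tau=4t\le k/8$, $D=k^3$ and $N=\lceil n^{1/3}\rceil\ge D$. Let $R,L$ be disjoint sets of size $N$, and let $R^*\subseteq R$ and $L^*\subseteq L$ have size $k/2$. For $P\subseteq R$ and $Q\subseteq L$ write

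$$p=|P|,\quad q=|Q|,\quad a=|P\cap R^*|,\quad b=|Q\cap L^*|.$$

Call $(P,Q)$ *revealing* if $p,q<D$ and $\max(a,b)>\tau$.

**Lemma 6.2.** *There is a function $M(P,Q)$, non-decreasing in both arguments, with these properties.*

1. *The function $A\mapsto M(A\cap R,L\setminus A)$ is submodular.*
2. *If $P$ or $Q$ is empty, $M=0$. Otherwise $1\le M\le7k^4$.*
3. *If $a,b\ge k/4$, then $M\ge k^2/128$.*
4. *On non-revealing pairs, $M$ equals a function $M_0(p,q)$ that does not depend on $R^*,L^*$. If $p+q\le k^2$, then $M_0\le9\tau(p+q)$.*

*Proof.* Let $\chi(p)=(1-p/D)_+^2$. Define $\psi(0)=0$ and

$$\psi(p+1)-\psi(p)=\begin{cases}7\tau-5\tau p/D,&p<D,\\0,&p\ge D.\end{cases}$$

With $H$ from (1), set

$$J=\chi(p)\chi(q)H(a,b),\qquad M^\circ=J+\psi(p)+\psi(q)+\frac5{k^2}\min(p,D)\min(q,D).$$

Let $M=M^\circ$ if $P,Q\neq\emptyset$, and $M=0$ otherwise. Define $M_0$ in the same way with $J$ omitted.

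*Differences of $H$.* Let $\Delta_i,\Delta_{i'}$ be the differences for adding distinct elements $i,i'$ to $P$, and $\Delta_j$ the difference for adding $j$ to $Q$. The increment $H(a+1,b)-H(a,b)$ equals $(b-\tau)_+$ for $a<\tau$, and $b-\tau$ for $a\ge\tau$. It is non-increasing in $a$ and non-decreasing in $b$. Hence

$$|H|\le k^2,\qquad-\tau\le\Delta_iH\le k,\qquad\Delta_i\Delta_{i'}H\le0,\qquad\Delta_i\Delta_jH\ge0.$$

Here and below, the same statements hold with $P$ and $Q$ exchanged.

*Differences of $J$.* The forward differences of $\chi$ satisfy $-2/D\le\chi'\le0$ and $0\le\chi''\le2/D^2$. Therefore

$$\begin{aligned}
\Delta_iJ&=\chi(q)\big[\chi(p+1)\Delta_iH+\chi'(p)H\big]\ \ge\ -\tau-2k^2/D\ \ge\ -2\tau,\\[2pt]
\Delta_i\Delta_{i'}J&=\chi(q)\big[\chi(p+2)\Delta_i\Delta_{i'}H+\chi'(p+1)(\Delta_iH+\Delta_{i'}H)+\chi''(p)H\big]\\
&\le4\tau/D+2k^2/D^2\ \le\ 5\tau/D,\\[2pt]
\Delta_i\Delta_jJ&=\chi(p+1)\chi(q+1)\Delta_i\Delta_jH+\chi(p+1)\chi'(q)\Delta_iH\\
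&\qquad+\chi'(p)\chi(q+1)\Delta_jH+\chi'(p)\chi'(q)H\\
&\ge-4k/D-4k^2/D^2\ \ge\ -5/k^2.
\end{aligned}$$

All three differences vanish if $p\ge D$ or $q\ge D$.

*Monotonicity and property 1.* The other terms of $M^\circ$ are non-decreasing and concave in each of $p,q$, and have non-negative mixed differences. For $p,q<D$ we have $\psi'(p)\ge2\tau$ and $\psi''(p)\le-5\tau/D$, and the last term has mixed difference $5/k^2$. Thus, everywhere,

$$\Delta_iM^\circ\ge0,\qquad\Delta_i\Delta_{i'}M^\circ\le0,\qquad\Delta_i\Delta_jM^\circ\ge0. \tag{3}$$

Since $M^\circ(\emptyset,\emptyset)=0$, we also have $M^\circ\ge0$.

Now $\Delta_iM(P,Q)$ equals $0$ if $Q=\emptyset$. It equals $M^\circ(\{i\},Q)\ge\Delta_iM^\circ(\emptyset,Q)$ if $P=\emptyset\ne Q$, and it equals $\Delta_iM^\circ(P,Q)$ otherwise. It is therefore non-negative, non-increasing in $P$ and non-decreasing in $Q$. So $M$ satisfies (3) as well. Substituting $Q=L\setminus A$ reverses the sign of the mixed second difference and preserves the other second differences. This proves property 1.

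*Properties 2–4.* On two singletons $J=0$ and $M\ge14\tau$, while $M(R,L)\le14\tau D+5D^2/k^2\le7k^4$. Monotonicity gives property 2. If $a,b\ge k/4$, then

$$M(P,Q)\ge M(P\cap R^*,Q\cap L^*)\ge\Big(1-\frac1{2k^2}\Big)^4\Big(\frac k8\Big)^2\ge\frac{k^2}{128}.$$

Finally, $J=0$ on non-revealing pairs, and $M_0\le7\tau(p+q)+5pq/k^2$. This gives property 4. □

### 6.3 Proof of Theorems 2.1 and 3.1

The potential $M$ charges for including variables of $R$ and excluding variables of $L$. We also need the opposite clamps to lower the bound. For this we add two *reservoirs* $W^+,W^-$, each of $m=n/2-N$ variables, which matter only under rare perturbations.

**The energy.** Choose $R^*,L^*$ uniformly and independently, and let $S=R^*\cup L^*$. Define

$$u(A)=\min\{2,\,8|R\setminus A|/k\},\qquad v(A)=\min\{1,\,4|A\cap L|/k\},$$

$$\begin{aligned}F(A)={}&\beta M(A\cap R,L\setminus A)+\Gamma(|A\cap W^+|,u(A))\\&+\Gamma(|W^-\setminus A|,v(A))+2|(R\cup L)\setminus A|\log n.\end{aligned}$$

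Put $\delta=k^{-4}$. We will choose $\Gamma$ and constants $\Lambda>0,\theta$ so that, for all $u\in[0,2]$,

$$\max_{B\subseteq W^+}\{z(B)-\Gamma(|B|,u)\}=w+\Lambda(\xi-\theta-u)_+, \tag{4}$$

where the random variables $w,\xi$ do not depend on $u$, and

$$\Pr(\xi>\theta)\le\delta,\qquad\Pr(\xi>\theta+1)\ge\delta/3. \tag{5}$$

*For L-FIELD,* take $\Gamma(x,u)=x(\theta+u)$ with $\theta=\log(k^4-1)$. Then (4) and (5) hold with $w=0$, $\xi=\zeta$ and $\Lambda=m$.

*For Perturb-and-MAP,* take $\Gamma(x,u)=\min\{x,\Lambda(\theta+u)\}$. Let $\omega=\sum_{i\in W^+}\min\{1,(z_i)_+\}$, which has standard deviation $\sigma=\Theta(\sqrt n)$. Then (4) holds with $w=\sum_{i\in W^+}(z_i-1)_+$ and $\xi=\omega/\Lambda$. Let $y_0<y_1$ have standard Gaussian upper tails $0.9\delta$ and $0.4\delta$, and set

$$\Lambda=(y_1-y_0)\sigma,\qquad\Lambda\theta=\mathbb E\omega+y_0\sigma.$$

The Gaussian density is below $1/2$, so $\Lambda\ge\delta\sigma$. By the Berry–Esseen theorem, the distribution function of $(\omega-\mathbb E\omega)/\sigma$ is uniformly within $O(n^{-1/2})\le\delta/20$ of the Gaussian one. This gives (5).

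In both cases $F$ is submodular. Indeed, $|A\cap W^+|$ is modular and non-decreasing, while $u(A)$ is submodular, non-increasing and depends on other variables. Their product therefore has non-positive second differences. For the second choice of $\Gamma$, the minimum of two submodular functions whose difference is monotone is submodular [18]. The term for $W^-$ is handled by complementing $A$. Also, both choices of $\Gamma$ are $O(\log k)$-Lipschitz in $x$.

Define

$$g(u)=\Lambda\,\mathbb E(\xi-\theta-u)_+,\qquad h(u)=g(0)-g(u),\qquad G=h(1),\qquad\beta=256G/k^2.$$

The function $h$ is concave and non-decreasing. By (5), $\Lambda\delta/3\le G\le\Lambda\delta$ and $h(u)\le3uG$. Thus $G=\Omega(n/k^4)$ for L-FIELD and $G=\Omega(\sqrt n/k^8)$ for Perturb-and-MAP. In both cases $\beta=\Omega(n^{2/5})$, so terms of size $O(N\log n+k^2\log k)$ are at most $\beta/2$ when $C$ is large.

**Bounds at a leaf.** We have $z(A\cap W^-)=z(W^-)-z(W^-\setminus A)$. The first term has mean zero, and $-z$ has the same law as $z$. Apart from this mean-zero term, maximizing over $W^-$ thus gives (4) with $v$ in place of $u$ and with a copy $(w^-,\xi^-)$ of $(w,\xi)$.

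Put $\Phi^*=2\mathbb Ew+2g(0)$. If $u\ge u_0$, $v\ge v_0$ and $M\ge M_*$ throughout $[X,Y]$, then (4) and $\mathbb E(z_i)_+\le1$ give

$$\Phi(X,Y)\le\Phi^*-\big[h(u_0)+h(v_0)+\beta M_*\big]+2N. \tag{6}$$

Call a clamp a *deviation* if it excludes a variable of $R$ or includes a variable of $L$.

**Lemma 6.3.** *Suppose that $(X,Y)$ consists of $K'\le k^2$ clamps, of which $\ell$ are deviations, and that $(X\cap R,Y\cap L)$ is not revealing. Then*

$$\Phi(X,Y)\ge\Phi^*-24\ell G/k-(9\tau K'+15)\beta.$$

*Proof.* For each $z$ we choose a set in $[X,Y]$.

If $\max(\xi,\xi^-)>\theta$, include all free variables of $R$ and exclude all free variables of $L$. The resulting values $u_0,v_0$ of $u,v$ are deterministic and satisfy $u_0+v_0\le8\ell/k$. This case has probability at most $2\delta$, and $M\le7k^4$.

Otherwise, exclude the free variables of $R$ and include those of $L$. Then $M=M(X\cap R,Y\cap L)\le9\tau K'$. The positive parts in (4) vanish for all $u,v$, so the reservoirs contribute the same amount as they would at $u_0,v_0$.

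In both cases, choose the reservoir variables optimally, at first ignoring their clamps. Their expected contribution is $\Phi^*-h(u_0)-h(v_0)\ge\Phi^*-24\ell G/k$. The expectation of $M$ is at most $9\tau K'+14$. Correcting the clamped reservoir variables costs $O(K'\log k)$ in expectation. The noise and the last term of $F$ on $R\cup L$ cost $O(N\log n)$. These last two costs total at most $\beta$. □

In particular,

$$\Phi^*-15\beta\le\Phi(\emptyset,\emptyset)\le\Phi^*+\beta. \tag{7}$$

**The hidden set has large gain.** At a leaf $(X,Y)$ of $S$, let $a=|X\cap R^*|$ and $b=|Y\cap L^*|$. If $a<k/4$, then $u=2$ throughout the leaf. If $b<k/4$, then $v=1$ throughout. Otherwise $\beta M\ge2G$ throughout. So the bracket in (6) can always be taken to be at least $G$. Summing over the $2^k$ leaves and using (7),

$$\operatorname{gain}(S)\ge G-15\beta-2N-k\ge G/2. \tag{8}$$

**The hidden set makes L-FIELD nearly exact.** Summing $e^{-F(A)}$ over $A\supseteq R\cup L$ gives $\log\mathcal Z(F)\ge g(0)+g(1)=\Phi^*-G$.

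On the leaf $[S,\emptyset]$ we have $v=1$, and replacing $M$ and $u$ by zero gives a modular lower bound on $F$. Hence $\Phi(S,\emptyset)\le\Phi^*-G+2N/n^2$.

On every other leaf, the bracket in (6) can be taken to be at least $G+\beta$:

- If $a<k/4$, use $h(2)\ge G+m\Pr(\zeta>\theta+2)\ge G+G/e^2$.
- If $a,b\ge k/4$, use $\beta M\ge2G$.
- If $a\ge k/4$ and $1\le b<k/4$, use $v=1$ and $M\ge1$.
- If $k/4\le a<k/2$ and $b=0$, use $v=1$ and $h(8/k)\ge8G/k$.

Therefore

$$\widehat{\mathcal Z}_U(S)/\mathcal Z(F)\le e^{2N/n^2}+2^ke^{2N-\beta}\le1+1/n.$$

With (8), this proves Theorem 2.1(a). It also shows that every tree has $\operatorname{gain}_U(T)\le\operatorname{gain}_U(S)+1/n$, which settles Theorem 2.1(b) when $\alpha(T)>1$. If $\alpha(T)=0$, the tree is trivial and has zero gain.

**Choosing a leaf.** Let $0<\alpha=\alpha(T)\le1$. Using only $T$, we select a leaf with $K'$ clamps and $\ell$ deviations, where

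$$1\le K'\le\alpha k^2/t,\qquad\ell\le2\alpha k. \tag{9}$$

If $\alpha=tK/k^2$, follow the path that never deviates and excludes each reservoir variable it meets.

Otherwise put $f=\sqrt{t/k}\le1/2$. We walk down the tree as in asymmetric Prover–Delayer games [19]. At a variable of $R\cup L$, deviate exactly when the deviating subtree has at most a fraction $f$ of the current leaves. At a reservoir variable, enter the smaller subtree. Every step multiplies the number of leaves by at most $1-f$, and every deviation multiplies it by at most $f$. Thus $K'\le(\log|T|)/f$ and $\ell\le\log|T|/\log(1/f)$. Since $\log|T|=\alpha k\log(k/t)$ and $\log(k/t)\le\sqrt{k/t}$, we obtain (9).

Suppose the pair $(X\cap R,Y\cap L)$ at this leaf is not revealing. Then Lemma 6.3 and (7)–(9) give

$$\operatorname{gain}(T)\le\Phi(\emptyset,\emptyset)-\Phi(X,Y)\le48\alpha G+52\,tK'\beta=O(\alpha)\operatorname{gain}(S). \tag{10}$$

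**The algorithm sees no revealing pair.** Over the choice of $R^*,L^*$, a fixed pair is revealing with probability at most

$$2\binom D{\tau+1}\Big(\frac k{2N}\Big)^{\tau+1}\le\Big(\frac{k^4}N\Big)^{\tau+1}\le n^{-t-1/4}.$$

Fix the algorithm's random choices, and run it on the submodular energy $F_0$ obtained by replacing $M$ with $M_0$. Its queries, its output tree and the selected leaf do not depend on $R^*,L^*$. With probability at least $1-(n^t+1)n^{-t-1/4}\ge1-2n^{-1/4}$, none of the corresponding pairs is revealing. On this event the run on $F$ is identical, and (10) applies. Averaging over the random choices proves both theorems.

The depth argument uses only the non-deviating path. For a rule whose choices depend only on queries at the current node and its ancestors, only the queries along this path need to be counted. This proves the remark after Theorem 2.1. □

### 6.4 Proof of Theorem 2.2 and Corollary 2.3

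Fix a node and let $F$ be its energy on the free variables. Define

$$e_z(A)=\max_B\{z(B)-F(B)\}-z(A)+F(A),\qquad d_z(X,Y)=\min_{A\in[X,Y]}e_z(A).$$

By Lemma 6.1, $d(X,Y)=\mathbb E\,d_z(X,Y)$. The function $e_z$ is non-negative and submodular, so it is subadditive under both union and intersection. Let $X=\bigcup_\mu X_\mu$ and $Y=\bigcup_\nu Y_\nu$ be disjoint, with empty parts allowed. If $A_{\mu\nu}$ attains $d_z(X_\mu,Y_\nu)$, then $\bigcup_\mu\bigcap_\nu A_{\mu\nu}\in[X,Y]$. Hence

$$d_z(X,Y)\le\sum_{\mu,\nu}d_z(X_\mu,Y_\nu). \tag{11}$$

The same inequality follows for $d$, under either method. For L-FIELD we write $e_\zeta,d_\zeta$, so that $d_0$ refers to the unperturbed energy.

**Lemma 6.4.** *For L-FIELD,*

$$\tfrac12d_0(X,Y)\le d(X,Y)\le d_0(X,Y)+d(X,\emptyset)+d(\emptyset,Y).$$

*Proof.* For $\zeta\le\zeta'$ we have $\zeta|A\cap B|+\zeta'|A\cup B|\ge\zeta|A|+\zeta'|B|$. With submodularity this gives

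$$e_\zeta(A\cap B)+e_{\zeta'}(A\cup B)\le e_\zeta(A)+e_{\zeta'}(B). \tag{12}$$

Let $A$ attain $d_0(X,Y)$. For $\zeta\ge0$, take its union with a set attaining $d_\zeta(\emptyset,Y)$. For $\zeta<0$, take its intersection with a set attaining $d_\zeta(X,\emptyset)$. Both results lie in $[X,Y]$, so (12) gives

$$d_\zeta(X,Y)\le d_0(X,Y)+d_\zeta(X,\emptyset)+d_\zeta(\emptyset,Y).$$

Taking expectations proves the upper bound.

For the lower bound, let $\zeta\ge0$. Let $A,B$ attain $d_{-\zeta}(X,Y)$ and $d_\zeta(X,Y)$, and let $A_0$ minimize $F$. Then $(A\cup A_0)\cap B\in[X,Y]$, and two applications of (12) give

$$d_0(X,Y)\le e_0(A\cup A_0)+e_\zeta(B)\le e_{-\zeta}(A)+e_\zeta(B).$$

Now average, using the symmetry of the logistic distribution. □

**Lemma 6.5.** *If a tree of depth at most $k$ has $d(X,Y)\ge\rho>0$ at every leaf, then some pair has score at least $\rho/2$.*

*Proof.* Suppose not, and let

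$$I=\{i:d(\emptyset,i)\ge\rho/(2k)\},\qquad O=\{j:d(j,\emptyset)\ge\rho/(2k)\}.$$

These sets are disjoint, since a common element $i$ would have $\operatorname{score}(i,i)\ge\rho/2$. For $i\in I$ and $j\in O$ we must have $d(i,j)<\rho/(2k^2)$. By Lemma 6.4 there is a set $A_{ij}$ that contains $i$, avoids $j$ and has $e_0(A_{ij})<\rho/k^2$.

Put $A=\bigcup_{i\in I}\bigcap_{j\in O}A_{ij}$, with the usual conventions for empty unions and intersections. This set contains $I$ and avoids $O$. Let $[X,Y]$ be the leaf containing $A$. Then $X$ avoids $O$, $Y$ avoids $I$ and $|X|+|Y|\le k$. By (11),

$$d(X,\emptyset)+d(\emptyset,Y)\le\rho/2.$$

If $X$ or $Y$ is empty, this is already a contradiction.

Otherwise take any $i'\in X$ and $j'\in Y$. Choose $i\in I$ with $i'\in\bigcap_jA_{ij}$, and then $j\in O$ with $j'\notin A_{ij}$. This shows that $d_0(i',j')<\rho/k^2$. By (11), $d_0(X,Y)\le|X||Y|\rho/k^2\le\rho/4$. Lemma 6.4 now gives $d(X,Y)\le3\rho/4$, a contradiction. □

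**Lemma 6.6.** *Let $|S|\le k$, and suppose that $d(X,S\setminus X)\ge\rho$ for every $X\subseteq S$. For $1\le t\le k$, some set $B$ with $|B|\le2t$ has*

$$\min_{X\subseteq B}d(X,B\setminus X)\ge\rho t^2/(16k^2).$$

*Proof.* Let $\gamma$ be the maximum of the left side over such $B$. Split $S$ into $\ell=\lceil k/t\rceil$ blocks $S_\mu$ of size at most $t$. Each union $S_\mu\cup S_\nu$ has an assignment $(X_{\mu\nu},Y_{\mu\nu})$ with $d\le\gamma$. Let $X^*=\bigcup X_{\mu\nu}$ and $Y^*=\bigcup Y_{\mu\nu}$. By (11) and monotonicity, $d(X^*,\emptyset)$ and $d(\emptyset,Y^*)$ are each at most $\ell^2\gamma$.

The sets $I=S\setminus Y^*$ and $O=S\setminus X^*$ are disjoint, and satisfy $I\cap S_\mu\subseteq X_{\mu\nu}$ and $O\cap S_\nu\subseteq Y_{\mu\nu}$. Lemma 6.4 and (11) therefore give $d_0(I,O)\le2\ell^2\gamma$. Let $A$ attain this minimum. Since $S\cap A\subseteq X^*$ and $S\setminus A\subseteq Y^*$, Lemma 6.4 yields

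$$\rho\le d(S\cap A,S\setminus A)\le4\ell^2\gamma\le16k^2\gamma/t^2.\qquad\square$$

*Proof of Theorem 2.2.* We use the usual residual argument for greedy algorithms [20]. Given a comparison tree $T^*$, define the residual of a node $(X,Y)$ as

$$\rho=\Phi(X,Y)-\log\widehat{\mathcal Z}(T^*).$$

It equals $\operatorname{gain}(T^*)$ at the root and never increases along a path. Restrict $T^*$ to the current node. Each resulting leaf lies in a leaf of $T^*$, so it has $\Phi\le\log\widehat{\mathcal Z}(T^*)$ and hence $d\ge\rho$. In particular, $\rho\le0$ at a node with no free variables. If every leaf of $T$ has residual at most $\bar\rho$, then

$$\operatorname{gain}(T)\ge\operatorname{gain}(T^*)-\bar\rho-\log|T|. \tag{13}$$

(a) Suppose $\rho>0$. By Lemma 6.5, the branch that spends one unit of budget reduces the residual by at least $\rho/(2k^2)$. Every other branch excludes $i$ or includes $j$, so it reduces the residual by at least $\rho/(2k)$ while spending $k$ units. Each unit thus contributes a factor of at most $e^{-1/(2k^2)}$, and (13) applies with $\bar\rho=e^{-r}\operatorname{gain}(T^*)$. The depth is at most twice the budget.

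To count leaves, let $\lambda=(6k)^{1/k}$. Then $\lambda^{-1}+3\lambda^{-k}\le e^{-1/k}+1/(2k)\le1$. By induction, a call with budget $b>-k$ creates at most $\lambda^{b+k}$ leaves. This gives $|T|\le(6k)^{2rk+1}$.

(b) Take $T^*=S$ and apply Lemma 6.6 to its free variables. Each round multiplies a positive residual by at most $1-t^2/(16k^2)$. Apply (13) with $\log|T|\le K$. □

*Proof of Corollary 2.3.* Theorem 2.2(a) with $r=1$ takes work $n^{O(\log\log n)}$. Its additive loss is $o(\log^2n)$, so it obtains half the gain for large $n$. For the lower bound, apply Theorem 2.1 with $t=\lfloor\sqrt k\rfloor$. In the worst case an algorithm must either make more than $n^t$ queries or output at least $(k/t)^{k/(2C)}$ leaves. Both quantities are $n^{\Omega(\log\log n)}$. □

### 6.5 Proof of Theorem 3.2

Define $d$ using Perturb-and-MAP, and define the residual $\rho$ relative to a set $S$ with $|S|\le k$. At a node, form a directed graph on the free variables and two extra vertices $\top,\bot$, which have fixed values $1,0$. Give the arcs $i\to j$, $\top\to j$, $i\to\bot$ and $\top\to\bot$ the weights $d(i,j)$, $d(\emptyset,j)$, $d(i,\emptyset)$ and $0$.

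If $\rho>0$, there is a path from $\top$ to $\bot$ through free variables of $S$ whose arcs all have weight at least $\rho/(3k^2)$. To see this, suppose not. Let $X$ be the free variables of $S$ that are reachable from $\top$ by such arcs within $S$, and let $Y$ be the other free variables of $S$. By (11), $d(X,Y)$ is at most the total weight of the arcs from $X\cup\{\top\}$ to $Y\cup\{\bot\}$. There are at most $(k+2)^2/4<3k^2$ of them, each of weight below $\rho/(3k^2)$. This contradicts $d(X,Y)\ge\rho$.

In each round, the rule estimates all weights to within $1/(6k^2)$. It chooses a simple $\top$–$\bot$ path with at most $k$ interior vertices that maximizes the minimum estimated weight. Thresholding and breadth-first search find such a path. Its true weights are all at least $(\rho-1)/(3k^2)$.

The endpoints have values $1$ and $0$. Binary search with at most $\lceil\log_2(k+1)\rceil$ clamps therefore reaches, in every branch, an arc whose tail is $1$ and whose head is $0$. So each round multiplies $(\rho-1)_+$ by at most $1-1/(3k^2)$. After $3rk^2$ rounds, $\rho\le1+e^{-r}\operatorname{gain}_P(S)$, and (13) gives the stated bound.

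It remains to obtain the estimates. Each weight is a difference of two expected MAP values. A MAP value is $1$-Lipschitz in each $z_i$, so the Efron–Stein inequality bounds its variance by $\sum_i\operatorname{Var}z_i\le n\pi^2/3$. The whole tree needs at most $2^n\operatorname{poly}(n)$ estimates. By Chebyshev's inequality and taking medians of independent averages, $\operatorname{poly}(n)$ MAP calls per estimate make all of them accurate with probability at least $2/3$. □
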